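\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\He}{^{\rm H}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blk}{blkdiag}
\DeclareMathOperator{\Cov}{Cov}

\title{The Long-Block CRB-Rate Tradeoff of Integrated Sensing and Communications with Distributed Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In integrated sensing and communications (ISAC), data modulation makes the sample covariance of the waveform random and thereby raises the Cram\'er-Rao bound (CRB). For one transmitter, the rate lost to this deterministic-random tradeoff vanishes as the coherence length $T$ grows. We show that for transmitters with independent messages the loss need not vanish, and we determine it.

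We consider a fixed Gaussian MIMO multiple-access channel without feedback, together with any identifiable Gaussian sensing model in which the sensor knows the waveforms. For every $\theta>0$, we find the limit as $T\to\infty$ of the capacity region when the Miller-Chang CRB may be at most $1+\theta/T$ times its minimum. The result holds at every signal-to-noise ratio and for any numbers of transmitters and antennas. The limit is a union of log-determinant regions over space-time covariance matrices of arbitrary size, subject to a cross-correlation constraint. For channels of full column rank, the constraint costs sum rate exactly when $\theta$ is below an explicit threshold.

For target response estimation with two single-antenna transmitters of power $P$ and a common sensor, the limiting sum capacity is $\log(1+P\|H\|_{\rm F}^2+\min\{\theta,1\}P^2\det H\He H)$. We also solve this case for any number of transmitters with parallel unit-gain links. When each sensor hears only some of the transmitters, we show that no algorithm approximates the limiting sum capacity of all such networks within any constant factor.
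\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, multiple-access channel, CRB-rate region, deterministic-random tradeoff.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background and Related Works}
\IEEEPARstart{A}{n} ISAC waveform must be random in order to carry data, whereas sensing is most accurate when its sample covariance is deterministic. Xiong, Liu, Cui, Yuan, Han and Caire \cite{xiong} identified this \emph{deterministic-random tradeoff} (DRT) in the point-to-point Gaussian channel. They defined the CRB-rate region and studied its two corner points. In a block of $T$ symbols, Gaussian signalling inflates the CRB by a factor $1+O(1/T)$, which they interpret as the loss of a bounded number of sensing degrees of freedom (DoF). Semi-unitary signalling removes this loss at a price in rate that vanishes as $T\to\infty$. They concluded that for long blocks only the choice of the mean covariance, the \emph{subspace tradeoff}, remains.

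Later work has sharpened this picture. Optimality conditions for the input law are given in \cite{wang}. Khan \cite{khan} determined the boundary up to order $1/T$ when the optimal covariance is positive definite and the CRB is locally strictly convex. In these results a single encoder controls every antenna.

In an uplink or a multistatic network, each transmitter knows only its own message. The sample covariance then contains inner products between waveforms that no single encoder knows. Multiple-access ISAC with a state that changes from symbol to symbol is studied in \cite{kobayashi,liu}. Closer to our setting, Zhang \emph{et al.} \cite{zhang} show that the correlation among the users' codewords governs the sensing error, and they give achievability and converse bounds at finite blocklength. We are not aware of a matching characterization of the DRT for more than one encoder.

\subsection{Contribution of This Paper}
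We keep the general sensing model of \cite{xiong} and divide the antennas among $n$ independent encoders. The communication channel is fixed and there is no feedback. We allow a loss of $\theta>0$ sensing DoF, that is, a CRB of at most $1+\theta/T$ times the minimum.

\begin{itemize}
\item We determine the limit of the capacity region as $T\to\infty$ (Theorem~\ref{thm:main}). The only assumption on the sensing model is identifiability. The optimal covariance may be singular or non-unique, and the converse covers all codes.
\item For channels of full column rank, we find the exact value of $\theta$ below which the DRT costs a non-vanishing sum rate (Corollary~\ref{cor:threshold}). We also show that a public discussion of $o(T)$ nats per block among the transmitters does not change the limit (Corollary~\ref{cor:conf}).
\item For target response estimation with equal-power single-antenna transmitters and a common sensor, we evaluate the limiting sum capacity for two transmitters with any channel, and for $n$ transmitters with parallel unit-gain links (Propositions~\ref{prop:two} and~\ref{prop:n}).
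\item When sensors hear only subsets of the transmitters, we show that the limiting sum capacity cannot be approximated by any algorithm within any constant factor. Power control over a common orthogonal basis can also lose an arbitrarily large factor (Theorem~\ref{thm:unc}).
\end{itemize}

The main step is the converse, in which a genie reveals a very noisy copy of each waveform. Decomposing a law by a weak Gaussian observation is an idea from stochastic localization \cite{eldan,elalaoui}, and the moment bound that we use for the estimation error is that of \cite{guo}. Theorem~\ref{thm:unc} relies on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{ji,bowen} and on graph constructions credited in Appendix~\ref{app:unc}. Nonlocal games were used to prove hardness results for discrete multiple-access channels in \cite{leditzky}, and uncomputability for single-source Gaussian networks is studied in \cite{gaussnet}.

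Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the main results. Section~\ref{sec:disc} discusses them, Section~\ref{sec:case} treats target response estimation, and Section~\ref{sec:concl} concludes. Proofs are in the Appendices.

\subsection*{Notations}
Logarithms are natural and $[n]=\{1,\dots,n\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. For a $d\times d$ matrix, $\tau=d^{-1}\tr$ is the normalized trace. For a complex random matrix, $\Cov$ denotes the real covariance matrix of the real and imaginary parts of all its entries. Projectors are orthogonal projectors. For a rate vector $r$ we write $r(\I)=\sum_{i\in\I}r_i$.

\section{System Model and Performance Metrics}\label{sec:model}
\subsection{System Model}
Transmitter $i\in[n]$ has $M_i$ antennas and sends $X_i\in\C^{M_i\times T}$ in each block. Let $M=\sum_iM_i$, and let $X\in\C^{M\times T}$ stack the $X_i$. The communication and sensing receivers observe
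\begin{equation}
Y_{\rm c}=\sum_{i=1}^nH_iX_i+Z,\qquad Y_{\rm s}=H_{\rm s}(\eta)X+Z_{\rm s}.
\end{equation}
The matrix $H=[H_1,\dots,H_n]\in\C^{N\times M}$ is fixed and known, and the noise entries are independent $\mathcal{CN}(0,1)$. The real parameter vector $\eta$ is drawn independently in each block from a known prior. As in \cite{xiong}, the sensing receiver knows $X$.

A code spans $B$ blocks. The $n$ messages are independent and uniform, and the waveform of transmitter $i$ is a function of its own message only. Averaged over messages and blocks, it satisfies $\E\|X_i\|_{\rm F}^2\le TP_i$, where $P_i>0$. We put $P_\Sigma=\sum_iP_i$.

\subsection{Performance Metrics}
Let $R_X=XX\He/T$. By \cite[Prop.~2]{xiong}, the Bayesian Fisher information matrix of a block is $T\Phi(R_X)+J_{\rm P}$. Here $J_{\rm P}\succeq0$ comes from the prior, and $\Phi$ is a linear map that preserves positive semidefiniteness. (Our $\Phi$ is the linear part of the affine map in \cite{xiong}.) We assume throughout that the model is \emph{identifiable}, meaning that $\Phi(I)\succ0$. Define
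\begin{equation}
c_T(R)=\tr\big(\Phi(R)+J_{\rm P}/T\big)^{-1},\qquad c(R)=\tr\Phi(R)^{-1},
\end{equation}
with value $+\infty$ when the inverse does not exist. The Miller-Chang CRB of a code is $\epsilon=\E c_T(R_X)/T$, averaged over messages and blocks.

Let $\mathcal P=\{R\succeq0:\tr R_{ii}\le P_i\text{ for all }i\}$, where the $R_{ii}$ are the diagonal blocks. Let $c_T^*$ and $c^*$ be the minima of $c_T$ and $c$ on $\mathcal P$. By Jensen's inequality, $\epsilon\ge\epsilon_{\min}:=c_T^*/T$, and for $T\ge M$ a deterministic waveform attains this value. Let $\mathcal R^*$ be the compact convex set of minimizers of $c$. The trace of the inverse is strictly convex, so $\Phi$ takes a single value $\Phi_*\succ0$ on $\mathcal R^*$.

We denote by $\mathcal C_T(\theta)$ the capacity region, in nats per channel use, under the constraint
\begin{equation}\label{eq:budget}
\epsilon\le(1+\theta/T)\,\epsilon_{\min}.
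\end{equation}
It is the closure of the set of rate vectors achievable with vanishing average error probability as $B\to\infty$. Since $1+\theta/T\approx T/(T-\theta)$, the constraint permits the loss of about $\theta$ of the $T$ sensing DoF.

\section{Main Results}\label{sec:main}
\subsection{The Limiting Capacity Region}
A \emph{design} of length $d$ is a tuple $U=(U_1,\dots,U_n)$ of independent zero-mean Gaussian matrices $U_i\in\C^{M_i\times d}$. Their entries may be correlated in space and time, and need not be circularly symmetric. Let $F(U)$ be the Hermitian $M\times M$ matrix with off-diagonal blocks $U_iU_j\He$ and zero diagonal blocks. For $A\succ0$ put
\begin{equation}
Q_A(F)=\tr\big(A^{-1}\Phi(F)A^{-1}\Phi(F)A^{-1}\big),
\end{equation}
which is a nonnegative quadratic form in $F$. A design has a spatial covariance, a rate function and an \emph{overlap}:
\begin{align}
S&=\blk(S_1,\dots,S_n),\qquad S_i=d^{-1}\,\E U_iU_i\He,\\
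f(\I)&=\frac1{2d}\log\det\Big(I+2\sum_{i\in\I}\Cov(H_iU_i)\Big),\qquad \I\subseteq[n],\\
\omega&=\frac{1}{d\,c^*}\,\E Q_{\Phi_*}\big(F(U)\big).
\end{align}
Here $f(\I)$ is the usual Gaussian mutual information per channel use, written in real coordinates. We call the design \emph{$\theta$-admissible} if
\begin{equation}\label{eq:adm}
S\preceq R\ \text{ for some }R\in\mathcal R^*,\qquad\text{and}\qquad\omega\le\theta.
\end{equation}
Let $\mathcal K(\theta)$ be the closure of the union, over all $\theta$-admissible designs of all lengths, of the regions
\begin{equation}\label{eq:poly}
\{r\in\mathbb R_+^n:\ r(\I)\le f(\I)\text{ for all }\I\subseteq[n]\}.
\end{equation}
The largest sum rate in $\mathcal K(\theta)$ is $C_\Sigma(\theta)=\sup f([n])$, taken over the same designs.

Concatenating independent designs averages $(S,f,\omega)$ with weights proportional to their lengths. Other weights can be approximated from below, with zero columns filling the remainder. Time sharing is therefore already included in $\mathcal K(\theta)$.

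\begin{theorem}[Limiting Capacity Region]\label{thm:main}
For every channel $H$, all powers $P_i>0$, every identifiable sensing model and every $\theta>0$,
\[
\lim_{T\to\infty}\mathcal C_T(\theta)=\mathcal K(\theta)
\]
in the Hausdorff metric.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{When the Tradeoff Costs Rate}
Every design satisfies $f([n])\le\log\det(I+HSH\He)$, with equality for the circularly symmetric design of length one. Without the overlap constraint, the sum capacity would therefore be
\begin{equation}\label{eq:cinf}
C_\infty=\max\big\{\log\det(I+HSH\He):\ S\succeq0\text{ block diagonal},\ S\preceq R\text{ for some }R\in\mathcal R^*\big\}.
\end{equation}
If $H$ has full column rank, the maximizer $S^\circ$ is unique. Let $\theta^\circ$ be the overlap of the length-one design $U_i\sim\mathcal{CN}(0,S_i^\circ)$.

\begin{corollary}[Threshold]\label{cor:threshold}
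Let $H$ have full column rank. Then $C_\Sigma(\theta)<C_\infty$ for $0<\theta<\theta^\circ$, and $C_\Sigma(\theta)=C_\infty$ for all other $\theta>0$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsection{Limited Cooperation}
Suppose that, before transmitting, the encoders hold a \emph{public discussion}. They take turns to broadcast to one another, without noise, functions of their own messages and of the earlier broadcasts. Each waveform may then depend on the transcript. The discussion has rate $\rho$ if the entropy of the transcript is at most $\rho BT$.

\begin{corollary}[Public Discussion]\label{cor:conf}
Let $\theta>0$. With a discussion of rate $\rho$, the upper limit as $T\to\infty$ of the sum capacity under \eqref{eq:budget} is at most $C_\Sigma(\theta)+\rho$. If $\rho\to0$ as $T\to\infty$, the capacity region still converges to $\mathcal K(\theta)$.
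\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\section{Discussions}\label{sec:disc}
\subsection{The Two Tradeoffs in a Network}
The two conditions in \eqref{eq:adm} are the network forms of the two tradeoffs in \cite{xiong}. The first says that the data must fit under a sensing-optimal covariance. The remainder $R-S$ is supplied by a common deterministic pilot.

The second condition is the DRT. A transmitter can make its own diagonal block of $R_X$ deterministic by appending $M_i$ correction symbols, at negligible cost in rate. For $n=1$ nothing else fluctuates, so $\omega=0$ and the limit does not depend on $\theta$, in agreement with \cite{xiong,khan}. For $n\ge2$, Theorem~\ref{thm:main} says that no code controls the off-diagonal blocks better than a choice of space-time covariances does. There are fewer than $M^2$ inner products per block, yet by Corollary~\ref{cor:conf} a discussion of $o(T)$ nats per block does not help. This parallels the linear lower bound for the gap-Hamming problem \cite{gaphamming}.

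The construction in Appendix~\ref{app:main} applies to any $R\in\mathcal P$ with $\Phi(R)\succ0$, and it inflates $c_T(R)$ by only a factor $1+O(1/T)$. Thus the rate loss is confined to the scale \eqref{eq:budget}, which is the scale on which sensing DoF are counted.

\subsection{The Role of the Genie}
One might try to prove the converse by expanding the CRB to second order and using the covariances of the code. This fails for general $\Phi$. The variance of $X_iX_j\He$ may come from rare large values, at which the CRB lies below its quadratic approximation. We therefore reveal $\sqrt\delta X_i$ in unit Gaussian noise, which costs at most $\delta P_i$ in rate. The resulting estimation error has fourth moments of Gaussian size, whatever the code. Its covariance is the design that bounds both the rates and the CRB.

\section{Case Study: Target Response Estimation}\label{sec:case}
In this section $M_i=1$ and $P_i=P$ for all $i$, and $h_i$ is the $i$-th column of $H$. Sensor $s$ hears a set $\mathcal N_s\subseteq[n]$ of transmitters through unknown independent $\mathcal{CN}(0,1)$ coefficients, which are to be estimated. Every transmitter is heard by some sensor, and $m=\sum_s|\mathcal N_s|$. In this model the CRB equals the minimum mean-squared error.

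Here $\Phi(R)$ is a multiple of the real representation of $\blk_s(R_{\mathcal N_s})$, where $R_{\mathcal N_s}$ is a principal submatrix. Hence $c(R)$ is proportional to $\sum_s\tr R_{\mathcal N_s}^{-1}$, and $\mathcal R^*$ consists of the $R\in\mathcal P$ with all $R_{\mathcal N_s}=PI$. Let $K_i$ be the $d\times d$ complex covariance matrix of $U_i^{\rm T}$. Since $\E|U_iU_j\He|^2=\tr K_iK_j$, condition \eqref{eq:adm} becomes
\begin{equation}\label{eq:trm}
\tau(K_i)\le P\ \text{ for all } i,\qquad \sum_s\ \sum_{i,j\in\mathcal N_s,\ i\ne j}\tau(K_iK_j)\le m\theta P^2 .
\end{equation}
For given $K_i$, circularly symmetric designs maximize entropy. We may therefore take
\begin{equation}\label{eq:trmf}
f(\I)=d^{-1}\log\det\Big(I+\sum_{i\in\I}h_ih_i\He\otimes K_i\Big).
\end{equation}

\subsection{A Common Sensor}
\begin{proposition}[Two Transmitters]\label{prop:two}
Let $n=2$, and let one sensor hear both transmitters. For every $H$ and $\theta>0$,
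\[
C_\Sigma(\theta)=\log\big(1+P\|H\|_{\rm F}^2+\min\{\theta,1\}\,P^2\det H\He H\big).
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:closed}.
\end{IEEEproof}

The sensing budget multiplies exactly the term that provides spatial multiplexing. For $H=I$ and $P=20$~dB, the sum capacity is $13.3$ bits at $\theta=1$ and $10.2$ bits at $\theta=0.1$, and it tends to $7.7$ bits as $\theta\to0$. A joint encoder achieves $13.3$ bits for every $\theta>0$.

\begin{proposition}[Parallel Links]\label{prop:n}
Let $n\ge2$ and $H=I_n$, and let one sensor hear all transmitters. For $\theta>0$,
\[
C_\Sigma(\theta)=\sup\ \E\big[\log(1+x)+(n-1)\log(1+y)\big].
\]
The supremum is over finitely valued random pairs $x\ge y\ge0$ with
\[
\E[x+(n-1)y]\le nP,\qquad (n-1)\,\E[2xy+(n-2)y^2]\le n\theta P^2 .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:closed}.
\end{IEEEproof}

At any time, then, at most one transmitter needs to be stronger than the others. The sum capacity is $n\log(1+P)$ for $\theta\ge\theta^\circ=n-1$, and it falls to $\log(1+nP)$ as $\theta\to0$.

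\subsection{Partially Connected Sensors}
Both propositions are attained with commuting $K_i$. Such designs amount to power control over one orthonormal basis, for instance time slots or subcarriers. The next result shows that this is not enough in general, and that no computable formula can replace the union over all lengths in Theorem~\ref{thm:main}. A \emph{network} is specified by a rational matrix $H$ and the sets $\mathcal N_s$.

\begin{theorem}[General Networks]\label{thm:unc}
Fix $\theta>0$, a rational $P>0$ and $\kappa\ge1$.
\begin{enumerate}
\item No algorithm, given a network, always returns a rational number between $C_\Sigma(\theta)/\kappa$ and $\kappa C_\Sigma(\theta)$.
\item There is a network in which every $\theta$-admissible design with commuting $K_i$ has sum rate below $C_\Sigma(\theta)/\kappa$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:unc}.
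\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
We have determined the long-block capacity region of Gaussian multiple-access ISAC for every fixed positive loss of sensing DoF. With independent encoders, the DRT becomes a constraint on the overlap of the users' space-time covariances, and it can cost a non-vanishing rate. The results concern a fixed channel without feedback in the limit $T\to\infty$. Finite $T$, feedback, and the exact region under cooperation at a positive rate remain open.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The sets $\mathcal C_T(\theta)$ are uniformly bounded. It therefore suffices to show that every limit point of a sequence $r^{(T)}\in\mathcal C_T(\theta)$ lies in $\mathcal K(\theta)$, and that every point of $\mathcal K(\theta)$ is the limit of such a sequence.

\subsection{Preliminaries}
For $A\succ0$ and $A+\Delta\succ0$, the resolvent identity gives
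\begin{equation}\label{eq:breg}
\tr(A+\Delta)^{-1}=\tr A^{-1}-\tr A^{-1}\Delta A^{-1}+\beta,\qquad
\beta=\big\|(A+\Delta)^{-1/2}\Delta A^{-1}\big\|_{\rm F}^2 .
\end{equation}

\begin{lemma}\label{lem:prior}
(a) If $R_T\in\mathcal P$ and $\limsup c_T(R_T)\le c^*$, then every limit point of $R_T$ lies in $\mathcal R^*$, and $\Phi(R_T)\to\Phi_*$. (b) For $R\in\mathcal R^*$ we have $c_T(R)=c_T^*+o(1/T)$. In particular, $c_T^*\to c^*$.
\end{lemma}
\begin{IEEEproof}
In (a), the least eigenvalue of $\Phi(R_T)+J_{\rm P}/T$ stays away from zero. Any limit point $R'$ thus has $c(R')\le c^*$, and the claim follows because $\mathcal P$ is compact. For (b), let $R_T$ minimize $c_T$. Since $c_T^*\le c_T(R)\le c^*$, part (a) applies. For both $R'=R_T$ and $R'=R$, identity \eqref{eq:breg} now gives
\[
c_T(R')=c(R')-T^{-1}\tr\Phi_*^{-1}J_{\rm P}\Phi_*^{-1}+o(1/T).
\]
Finally, $c(R_T)\ge c(R)$.
\end{IEEEproof}

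We also use the following fact. If $U_1,\dots,U_n$ are independent and zero-mean, but not necessarily Gaussian, then $\E Q_A(F(U))$ depends only on the matrices $\Cov(U_i)$. Indeed, $F(U)$ is a sum over $i<j$ of real-bilinear functions of $(U_i,U_j)$, and the terms of different pairs are uncorrelated.

\subsection{Converse}
Let $r^{(T)}\to r$ along a sequence $T\to\infty$. For each $T$, choose a code satisfying \eqref{eq:budget} whose rates are within $o(1)$ of $r$ and whose error probability is $o(1)$. Fix $\delta\in(0,1/2)$. Constants in $O(\cdot)$ may depend on $\delta$ and on the model, but not on $T$ or the code.

\emph{Step 1: States.} Let $b$ be a uniform block index, and let $X$ be the waveform in block $b$. Put
\[
\chi_i=1\{\|X_i\|_{\rm F}^2\le T^{3/2}\},\qquad \chi=\prod_i\chi_i,\qquad u=(b,\chi_1,\dots,\chi_n).
\]
Given the state $u$, the $X_i$ are independent. Call $u$ \emph{good} if $\chi=1$. By Markov's inequality, $p:=\Pr(\chi=0)\le P_\Sigma T^{-1/2}$.

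\emph{Step 2: The genie.} Let $V_i=\sqrt\delta X_i+W_i$, where the $W_i$ have fresh independent $\mathcal{CN}(0,1)$ entries. Put $\hat X_i=\E[X_i|V_i,u]$ and
\begin{equation}\label{eq:xi}
\xi_i=X_i-\hat X_i=-\delta^{-1/2}\big(W_i-\E[W_i|V_i,u]\big).
\end{equation}
Given $u$, the $\xi_i$ are independent and zero-mean. The same holds given $(u,V)$. The second expression in \eqref{eq:xi} and the conditional Jensen inequality yield, for every fixed matrix $C$,
\begin{equation}\label{eq:sub}
\Cov(\xi_i|u)\preceq I/(2\delta),\qquad \E\big[|\tr C\He\xi_i|^4\,\big|\,u\big]\le32\,\delta^{-2}\|C\|_{\rm F}^4 .
\end{equation}
Applied to single entries, this gives $\E[\|\xi_j\|_{\rm F}^4|u]=O(T^2)$. Now apply it to $\xi_i$ with $C$ built from one row of the independent matrix $\xi_j$. For $F:=F(\xi)$ we obtain
\begin{equation}\label{eq:F4}
\E\|F\|_{\rm F}^4=O(T^2).
\end{equation}
Moreover, $\E[F|u,V,\xi_i]=0$ for each $i$. Substituting $X_i=\hat X_i+\xi_i$ shows that $XX\He-F$ is a sum of terms, each of which depends only on $(u,V)$ and a single $\xi_i$. Consequently, for every real-bilinear form $\Lambda$ and every constant Hermitian matrix $C$,
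\begin{equation}\label{eq:orth}
\E\big[\chi\,\Lambda(F,XX\He-C)\big]=\E\big[\chi\,\Lambda(F,F)\big].
\end{equation}

\emph{Step 3: The CRB bounds the overlap.} Let $\bar R=\E R_X\in\mathcal P$, $A=\Phi(\bar R)+J_{\rm P}/T$ and $\Delta=\Phi(R_X-\bar R)$. By Jensen's inequality and \eqref{eq:budget}, $c_T(\bar R)\le(1+\theta/T)c_T^*$. Lemma~\ref{lem:prior} then gives $A\to\Phi_*$. Since $\E\Delta=0$, identity \eqref{eq:breg} yields
\begin{equation}\label{eq:Ebeta}
\E\beta=\E c_T(R_X)-c_T(\bar R)\le\theta c_T^*/T .
\end{equation}
We have $\|\Delta\|_{\rm F}^2\le\|A\|^2\|A+\Delta\|\,\beta$, and $\|A+\Delta\|=O(\sqrt T)$ when $\chi=1$. Hence $\E[\chi\|\Delta\|_{\rm F}^2]=O(T^{-1/2})$.

For any matrix $\Psi$, expanding $\|(A+\Delta)^{-1/2}\Delta A^{-1}-(A+\Delta)^{1/2}\Psi\|_{\rm F}^2\ge0$ gives
\[
\beta\ge2\,{\rm Re}\tr\Psi\He\Delta A^{-1}-\tr\Psi\He A\Psi-\tr\Psi\He\Delta\Psi .
\]
Take $\Psi=\chi A^{-1}\Phi(F)A^{-1}/T$, and write $q=\E[\chi Q_A(F)]$. By \eqref{eq:orth}, the first term has mean $2q/T^2$. The second trace has mean $q/T^2$. By the Cauchy-Schwarz inequality and \eqref{eq:F4},
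\[
|\E\tr\Psi\He\Delta\Psi|\le\big(\E[\chi\|\Delta\|_{\rm F}^2]\big)^{1/2}\big(\E\|\Psi\|_{\rm F}^4\big)^{1/2}=O(T^{-5/4}).
\]
With \eqref{eq:Ebeta}, this gives $q/T\le\theta c_T^*+O(T^{-1/4})$. Since $A\to\Phi_*$ and $\E\|F\|_{\rm F}^2=O(T)$, we conclude that
\begin{equation}\label{eq:om}
\frac{\E[\chi Q_{\Phi_*}(F)]}{Tc^*}\le\theta+o(1).
\end{equation}

\emph{Step 4: A design.} For a good state $u$, take the design of length $T$ with covariances $\Cov(\xi_i|u)$, and denote its rate function by $f_u$. For the other states take the zero design. The states have rational probabilities, so we can concatenate independent copies of these designs in exactly those proportions. Call the result $U$. By \eqref{eq:om}, its overlap is at most $\theta+o(1)$. Also,
\[
\E[XX\He|u]=\E[\hat X\hat X\He|u]+\E[\xi\xi\He|u],
\]
and the last term is block diagonal. Thus the spatial covariance of $U$ satisfies $S^{(T)}\preceq\bar R$.

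\emph{Step 5: The rates.} Let $Y_\I=\sum_{i\in\I}H_iX_i+Z$. Fano's inequality, with the other messages given to the decoder, yields
\begin{equation}\label{eq:fano}
Tr(\I)\le I(X_\I;Y_\I|b)+o(T)\le I(X_\I;Y_\I|u)+o(T).
\end{equation}
In a good state, with all quantities conditioned on that state,
\[
I(X_\I;Y_\I)\le I(X_\I;V_\I)+h\Big(\sum_{i\in\I}H_i\xi_i+Z\Big)-h(Z)\le\delta\,\E\|X\|_{\rm F}^2+Tf_u(\I),
\]
because Gaussian laws maximize entropy. By concavity, the other states contribute at most $pNT\log(1+\|H\|^2P_\Sigma/p)=o(T)$ in total. Therefore
\begin{equation}\label{eq:rate}
r(\I)\le f_U(\I)+\delta P_\Sigma+o(1).
\end{equation}

\emph{Step 6: Exact admissibility.} Pass to a subsequence on which $\bar R\to R\in\mathcal R^*$ and $S^{(T)}\to S\preceq R$. Let $\Pi_i$ project onto the range of $S_i$, and put $U_i'=\sqrt{1-\delta}\,\Pi_iU_i$. For large $T$, the spatial covariance of $U'$ is at most $S$.

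The removed parts $(I-\Pi_i)U_i$ have mean energy $o(d)$, where $d$ is the length of $U$. By the covariance bound in \eqref{eq:sub}, removing them changes $F(U)$ by a matrix of mean squared norm $o(d)$. The overlap of $U'$ is therefore at most $(1-\delta)^2\theta+o(1)$, and $U'$ is $\theta$-admissible for large $T$.

Next use $\Cov(v+w)\preceq(1+\delta)\Cov(v)+(1+\delta^{-1})\Cov(w)$, together with $\log\det(I+C+C')\le\log\det(I+C)+\tr C'$ for $C,C'\succeq0$. These give
\[
f_U(\I)\le f_{U'}(\I)+N\log\frac{1+\delta}{1-\delta}+o(1).
\]
Since $\delta$ is arbitrary, for every $e>0$ some $\theta$-admissible design satisfies $r(\I)\le f(\I)+e$ for all $\I$. The vector with entries $\max\{r_i-e,0\}$ then lies in \eqref{eq:poly}. Hence $r\in\mathcal K(\theta)$.

\subsection{Achievability}
Fix a $\theta$-admissible design of length $d$, with $S\preceq R\in\mathcal R^*$, and fix $\gamma\in(0,1/2)$. Let $k=\lfloor(T-2M)/d\rfloor$. Let $D_i$ be the concatenation of $k$ independent copies of $\sqrt{1-2\gamma}\,U_i$. Its columns lie in the range of $S_i$. By Chebyshev's inequality, the event
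\[
\mathcal E_i=\{D_iD_i\He\preceq(1-\gamma)TS_i\}
\]
therefore has probability $1-O(1/T)$. Condition each $D_i$ on $\mathcal E_i$. The $D_i$ remain independent, and they remain zero-mean by symmetry. With $D$ stacking the $D_i$, transmit
\begin{equation}\label{eq:scheme}
X=\Big[\,D,\ \ \blk_i\big((TS_i-D_iD_i\He)^{1/2}\big),\ \ \big(T(R-S)\big)^{1/2},\ \ 0\,\Big].
\end{equation}
The rows of transmitter $i$ depend only on $D_i$. Moreover,
\[
R_X=R+F(D)/T,\qquad R_X\succeq R-S+\gamma S\succeq\gamma R .
\]
In particular, the power constraints hold in every block.

\emph{Sensing.} Apply \eqref{eq:breg} with $A=\Phi(R)+J_{\rm P}/T$ and $\Delta=\Phi(F(D))/T$. We have $\E\Delta=0$ and $A+\Delta\succeq\gamma A$, so
\[
\beta=Q_A(F(D))/T^2+O\big(\|F(D)\|_{\rm F}^3/T^3\big).
\]
Before conditioning, $F(D)$ is a sum of $k$ independent, identically distributed zero-mean terms with finite moments. Thus $\E\|F(D)\|_{\rm F}^4=O(T^2)$ and $\E Q_{\Phi_*}(F(D))\le(1-2\gamma)^2\theta c^*T$. Conditioning multiplies the mean of a nonnegative variable by at most $1+O(1/T)$. By Lemma~\ref{lem:prior}(b),
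\begin{equation}\label{eq:slack}
\E c_T(R_X)\le c_T^*+(1-2\gamma)^2\theta c^*/T+o(1/T)<(1+\theta/T)c_T^*
\end{equation}
for large $T$.

\emph{Communication.} The decoder uses only the first $kd$ columns. Fix $\I$, and let $v=\sum_{i\in\I}H_iD_i$. Let $\mathsf G$ be the Gaussian law of $v+Z$ before conditioning. After conditioning,
\[
I(v;v+Z)=\E\,{\rm KL}(\mathsf P_{v+Z|v}\|\mathsf G)-{\rm KL}(\mathsf P_{v+Z}\|\mathsf G).
\]
The second divergence is at most $-\log\Pr(\bigcap_i\mathcal E_i)=o(1)$. The first is a constant plus a quadratic form in $v$ that lies between $0$ and $\|v\|_{\rm F}^2$. Its mean before conditioning is the Gaussian mutual information, which is at least $kd\,[f(\I)+N\log(1-2\gamma)]$. Conditioning lowers that mean by at most
\[
\Big(\E\|v\|_{\rm F}^4\,\sum_i\Pr(\mathcal E_i^{\rm c})\Big)^{1/2}=O(\sqrt T).
\]
Hence $I(X_\I;Y_{\rm c}|X_{[n]\setminus\I})/T\ge f(\I)+N\log(1-2\gamma)-o(1)$.

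Draw the blocks of all codewords independently according to \eqref{eq:scheme}. By the multiple-access coding theorem \cite[Ch.~4]{nit}, the mean error probability tends to zero as $B\to\infty$ at all rates strictly inside these bounds. By \eqref{eq:slack} and Markov's inequality, the random code satisfies \eqref{eq:budget} with a probability bounded away from zero, uniformly in $B$. Some sequence of codes therefore has both properties. Letting $T\to\infty$ and then $\gamma\to0$ completes the proof. \hfill\IEEEQED

\section{Proof of Corollaries \ref{cor:threshold} and \ref{cor:conf}}\label{app:cor}
\subsection{Proof of Corollary \ref{cor:threshold}}
For $\theta\ge\theta^\circ$, the length-one design is admissible and attains $C_\infty$. Conversely, suppose that a sequence of $\theta$-admissible designs has $f([n])\to C_\infty$. We show that $\theta\ge\theta^\circ$.

For a design $U$ of length $d$ in this sequence, let $U^\circ$ have $d$ independent $\mathcal{CN}(0,S^\circ)$ columns. Put $\Gamma=\Cov(HU+Z)$ and $\Gamma^\circ=\Cov(HU^\circ+Z)$, and let $\lambda_l$ be the eigenvalues of $(\Gamma^\circ)^{-1}\Gamma$. The divergence between the two output laws, divided by $d$, is
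\[
\frac1{2d}\sum_l(\lambda_l-1-\log\lambda_l)=C_\infty-f([n])+\tr\big[(I+HS^\circ H\He)^{-1}H(S-S^\circ)H\He\big].
\]
The trace is nonpositive because $S^\circ$ solves the convex problem \eqref{eq:cinf}. The left side therefore tends to zero. For every $e>0$ there is a constant $C_e$ with $|\lambda-1|\le e+C_e(\lambda-1-\log\lambda)$, so $\sum_l|\lambda_l-1|=o(d)$.

Since $\|\Gamma^\circ\|$ is bounded and $H$ has full column rank, the trace norm of $\Cov(U_i)-\Cov(U_i^\circ)$ is $o(d)$. Write this difference as $E_i^+-E_i^-$, using its positive and negative parts. Both have trace $o(d)$, and $\|E_i^-\|\le\|\Cov(U_i^\circ)\|=O(1)$.

Now $d\omega=\sum_{i<j}b_{ij}(\Cov U_i,\Cov U_j)$, where each $b_{ij}$ is bilinear. For $C,C'\succeq0$ it satisfies
\[
0\le b_{ij}(C,C')\le O(1)\min\{\|C\|\tr C',\ \|C'\|\tr C\},
\]
uniformly in $d$. Substitute $\Cov U_i=\Cov U_i^\circ+E_i^+-E_i^-$ and expand. Each negative term pairs a matrix of bounded norm with one of trace $o(d)$. Hence $\omega\ge\theta^\circ-o(1)$. \hfill\IEEEQED

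\subsection{Proof of Corollary \ref{cor:conf}}
The message tuples that produce a given transcript $t$ form a product set. The messages are thus independent given $t$, as in \cite{willems}. Include $t$ in the state $u$. Steps 1--4 and 6 of the converse are unchanged. In Step 5, giving $t$ to the decoder replaces \eqref{eq:fano} by
\[
Tr(\I)\le\rho T+I(X_\I;Y_\I|b,t)+o(T).
\]
This adds $\rho$ to the right side of \eqref{eq:rate}, and both claims follow. \hfill\IEEEQED

\section{Proof of Propositions \ref{prop:two} and \ref{prop:n}}\label{app:closed}
\subsection{Proof of Proposition \ref{prop:two}}
For $\theta\ge1$, the choice $K_1=K_2=P$ attains $C_\infty=\log\det(I+PH\He H)$, which is the stated value. Let $\theta<1$, $g_i=\|h_i\|^2$ and $g=\det H\He H$. If $g_1g_2=0$, only one transmitter needs to send data and the claim is immediate. So assume $g_1g_2>0$.

The determinant in \eqref{eq:trmf} equals
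\[
\det\begin{bmatrix}I+g_1K_1&h_1\He h_2K_2\\ h_2\He h_1K_1&I+g_2K_2\end{bmatrix}=\det L,\qquad L=I+g_1K_1+g_2K_2+gK_1K_2,
\]
because the two blocks in the first column commute. If $g=0$, then $L\succeq I$. Otherwise, with $s=g/(g_1g_2)\in(0,1]$,
\[
sL=(I+sg_1K_1)(I+sg_2K_2)-(1-s)I .
\]
A product of two matrices that are both $\succeq I$ has real eigenvalues of at least $1$, so the same holds for $L$. Jensen's inequality and \eqref{eq:trm} give
\[
f([2])\le\log\tau(L)\le\log\big(1+(g_1+g_2)P+g\theta P^2\big).
\]

For achievability, consider scalar designs $(K_1,K_2)=(x,y)$ on the segment $g_1x+g_2y=(g_1+g_2)P$, $x,y\ge0$. The product $xy$ equals $P^2$ at $(P,P)$ and vanishes at both ends. There is thus a point with $xy=\theta P^2$ on each side of $(P,P)$. Both points have the required sum rate, and a mixture of them has mean $(P,P)$. \hfill\IEEEQED

\subsection{Proof of Proposition \ref{prop:n}}
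The stated value is achieved by mixing scalar designs $(x,y,\dots,y)$ and their cyclic shifts. For the converse, the stated program is linear in the law of $(x,y)$ and is strictly feasible at $x=y=0$. By Lagrange duality, it suffices to show the following for all $\lambda,\mu>0$ and all $d$: the function
\[
\mathcal L=\sum_i\tau\big(\log(I+K_i)-\lambda K_i\big)-\mu\sum_{i\ne j}\tau(K_iK_j)
\]
never exceeds its supremum over scalar designs $(x,y,\dots,y)$ with $x\ge y\ge0$.

For fixed $d$, $\mathcal L$ attains its maximum because $\lambda>0$. At a maximizer, each $K_i$ is the water-filling solution given the others:
\[
K_i=\Big[\Big(\lambda I+2\mu\sum_{j\ne i}K_j\Big)^{-1}-I\Big]^+ .
\]
Hence every $K_i$ commutes with $\sum_jK_j$. The value $\mathcal L$ is an average over the eigenspaces of this sum, so we may restrict to one of them, on which $\sum_jK_j=sI$.

Put $\psi(a)=(1+a)(\lambda+2\mu(s-a))-1$. Each eigenvalue $a$ of each $K_i$ satisfies either $a>0$ and $\psi(a)=0$, or $a=0$ and $\psi(0)\ge0$. A concave quadratic with $\psi(0)\ge0$ has at most one positive root. Thus at most two eigenvalues occur among all the $K_i$. If only one occurs, the design is scalar with $x=y$.

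Otherwise $K_i=yI+(x-y)\Pi_i$ with $x>y\ge0$, where the projectors satisfy $\sum_i\Pi_i=kI$ for some real $k<n$. Some $\Pi_i$ is nonzero, so $k\ge1$. Let $a$ equal $x$ with probability $k/n$ and $y$ otherwise. Then $\E a=s/n$ and
\begin{equation}\label{eq:L}
\mathcal L=n\,\E\log(1+a)+\mu n\,\E a^2-\lambda s-\mu s^2 .
\end{equation}
If $k=1$, this is the value of the scalar design $(x,y,\dots,y)$.

If $k>1$, let $a'$ be the two-valued variable with the same mean and variance as $a$ whose upper value has probability $1/n$. Its values satisfy $y<y'<x<x'$. Let $\varphi$ be the quadratic that interpolates $\log(1+t)$ at $y$, $y'$ and $x$. The third derivative of $\log(1+t)$ is positive, so $\log(1+x')\ge\varphi(x')$. Therefore
\[
\E\log(1+a')\ge\E\varphi(a')=\E\varphi(a)=\E\log(1+a).
\]
By \eqref{eq:L}, the scalar design $(x',y',\dots,y')$ is at least as good. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:unc}}\label{app:unc}
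For a graph $G$ and $\zeta\ge0$, let $\alpha_\zeta(G)$ be the supremum of $\sum_v\tau(\Pi_v)$ over projectors of any common size such that $\tau(\Pi_v\Pi_w)\le\zeta$ on every edge $vw$. Then $\alpha_0$ is the projective packing number \cite{roberson}. Put $\alpha_+=\lim_{\zeta\downarrow0}\alpha_\zeta$, and let $\alpha$ be the independence number.

\subsection{From Graphs to Networks}
Given a graph $G$ with $\nu$ vertices and positive integers $j,k$, build a network as follows. Each vertex $v$ has $\ell=k^2$ transmitters. They reach receive antenna $v$ with gain $j/k$, and they reach no other receive antenna. For each vertex, one sensor hears its $\ell$ transmitters. For each edge, one sensor hears the $2\ell$ transmitters of its endpoints. Put $L=\log(1+j^2P)$.

\begin{lemma}\label{lem:net}
For every $k$, $C_\Sigma(\theta)\ge\alpha_0(G)L$. As $k\to\infty$, $\limsup C_\Sigma(\theta)\le\alpha_+(G)L+2\nu$. For commuting designs, the upper bound holds with $\alpha(G)$ in place of $\alpha_+(G)$.
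\end{lemma}
\begin{IEEEproof}
Let $\bar K_v$ be the average of the $\ell$ covariances at $v$. The sum rate is $\sum_v\tau(\log(I+j^2\bar K_v))$.

Given projectors that are orthogonal along edges, assign $\ell P\,\Pi_v\otimes e_ae_a\He$ to the $a$-th transmitter at $v$, where $e_1,\dots,e_\ell$ is the standard basis. This design satisfies \eqref{eq:trm} with zero overlap, and its sum rate is $L\sum_v\tau(\Pi_v)$.

Conversely, $m=O(\ell)$, so \eqref{eq:trm} forces $\tau(\bar K_v\bar K_w)=O(1/\ell)$ on every edge. Let $\Pi_v$ be the spectral projector of $\bar K_v$ on $(j^{-2},\infty)$, and let $t_v=\tau(\Pi_v)$. Since $\Pi_v\preceq j^2\bar K_v$, we have $\tau(\Pi_v\Pi_w)=O(1/\ell)$ on edges. By concavity,
\[
\tau\big(\log(I+j^2\bar K_v)\big)\le\log2+t_v\log(1+j^2P/t_v)\le t_vL+2 .
\]
Summing over $v$ gives the upper bound. If the $\Pi_v$ commute, then $\sum_v\Pi_v\preceq\alpha(G)I+\sum_{vw}\Pi_v\Pi_w$, where the last sum is over edges. This gives the final claim.
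\end{IEEEproof}

\subsection{Rounding and Products}
Write $\|C\|_2=\tau(C\He C)^{1/2}$. For any projectors $\Pi$ and $\Xi$, there is a projector $\Pi'\preceq\Xi$ with
\begin{equation}\label{eq:round}
\|\Pi-\Pi'\|_2\le4\|(I-\Xi)\Pi\|_2 .
\end{equation}
To see this, put $C=\Xi\Pi\Xi$, so that $\|\Pi-C\|_2\le2\|(I-\Xi)\Pi\|_2$. Let $\Pi'$ be the spectral projector of $C$ on $(1/2,\infty)$. It is a nearest projector to $C$, so $\|C-\Pi'\|_2\le\|C-\Pi\|_2$.

In the lexicographic product $G[G']$, the vertices $(v,a)$ and $(w,b)$ are adjacent if $v\sim w$, or if $v=w$ and $a\sim b$. The next lemma is an approximate version, for packings, of an argument used for projective rank in \cite{cubitt}.

\begin{lemma}\label{lem:lex}
$\alpha_0(G[G'])\ge\alpha_0(G)\alpha_0(G')$ and $\alpha_+(G[G'])\le\alpha_+(G)\alpha_+(G')$.
\end{lemma}
\begin{IEEEproof}
Tensor products give the first claim. For the second, take projectors $\Pi_{v,a}$ with tolerance $\zeta=\gamma^4$, and let $\gamma\to0$. Let $\Xi_v$ be the spectral projector of $\sum_a\Pi_{v,a}$ on $(\gamma,\infty)$. Then $\tau(\Xi_v\Xi_w)=O(\gamma^2)$ for $v\sim w$, so $\sum_v\tau(\Xi_v)\le\alpha_+(G)+o(1)$.

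Also $\|(I-\Xi_v)\Pi_{v,a}\|_2^2\le\gamma$. By \eqref{eq:round}, there are projectors $\Pi'_{v,a}\preceq\Xi_v$ within $4\sqrt\gamma$ of $\Pi_{v,a}$. They satisfy $\tau(\Pi'_{v,a}\Pi'_{v,b})=O(\gamma)$ for $a\sim b$. If $\tau(\Xi_v)\ge\sqrt\gamma$, restrict them to the range of $\Xi_v$, where the tolerance is $O(\sqrt\gamma)$. This gives $\sum_a\tau(\Pi'_{v,a})\le\alpha_+(G')\tau(\Xi_v)+o(1)$. If $\tau(\Xi_v)<\sqrt\gamma$, the same inequality is trivial. Now sum over $v$.
\end{IEEEproof}

\subsection{From Games to Graphs}
A \emph{game} consists of a finite question set, finite answer sets, a rational distribution $\pi$ on pairs of questions, and a set of accepted tuples $(x,y,a,b)$. A \emph{strategy} assigns to each question $x$ projectors $E^x_a$ that sum to $I$, all of one finite size. Its value is the sum of $\pi(x,y)\tau(E^x_aE^y_b)$ over the accepted tuples. We use $\mathrm{MIP}^*=\mathrm{RE}$ \cite{ji} in the form given in \cite[Thm.~1.1]{bowen}:
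\begin{quote}
There is an algorithm that maps each Turing machine to a game with the following property. If the machine halts, some strategy has value $1$. Otherwise, every strategy has value at most $1/2$.
\end{quote}
The graph below is a weighted version of the game graph of \cite{mrv}. A related gap-preserving reduction appears in \cite{mss}, and the successive rounding follows \cite{kps}.

\begin{lemma}\label{lem:game}
From a Turing machine one can compute a graph $G$ and an integer $z>0$ such that $\alpha_0(G)\ge z$ if the machine halts, and $\alpha_+(G)\le3z/4$ otherwise.
\end{lemma}
\begin{IEEEproof}
Write $\frac12\sum_y(\pi(x,y)+\pi(y,x))=z_x/z$ with integers $z_x$ and $z$, and drop the questions with $z_x=0$. Say that $(x,a)$ and $(y,b)$ \emph{conflict} if $x=y$ and $a\ne b$, or if in some order they form a rejected tuple whose questions have positive probability. Discard the pairs that conflict with themselves. The graph has $z_x$ copies of each remaining pair $(x,a)$, and two vertices are adjacent when their pairs conflict.

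In a strategy of value $1$, conflicting pairs have orthogonal projectors and discarded pairs have zero projectors. Hence $\alpha_0(G)\ge\sum_xz_x=z$.

Conversely, take projectors with tolerance $\zeta\to0$ whose normalized traces sum to $\sigma$. For each pair $(x,a)$, keep the copy of largest trace. Assign the zero projector to the discarded pairs. For each $x$, apply \eqref{eq:round} to the answers in turn, with $\Xi$ the complement of the projectors already obtained. This yields mutually orthogonal projectors $E^x_a$ within $o(1)$ of the kept ones. The remainders $O_x=I-\sum_aE^x_a$ satisfy $\sum_xz_x\tau(O_x)\le z-\sigma+o(1)$.

Add $O_x$ to the projector of an arbitrary answer to obtain a strategy. Its probability of rejection is at most
\[
\sum_{x,y}\pi(x,y)\big(\tau(O_x)+\tau(O_y)\big)+o(1)\le2(1-\sigma/z)+o(1).
\]
If the machine does not halt, this probability is at least $1/2$, so $\sigma\le3z/4+o(1)$.
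\end{IEEEproof}

\subsection{Completion of the Proof}
\emph{Part 1.} Suppose that such an algorithm exists. We may assume that $\kappa$ is an integer. Choose $t$ with $(4/3)^t\ge8\kappa^2$. Given a machine, let $G$ be the $t$-th lexicographic power of the graph in Lemma~\ref{lem:game}, and put $a=z^t$. By Lemma~\ref{lem:lex}, $\alpha_0(G)\ge a$ if the machine halts, and $\alpha_+(G)\le a/(8\kappa^2)$ otherwise.

Compute $j$ with $2\nu<aL/(8\kappa^2)$, and run the algorithm on the networks with $k=1,2,\dots$. If the machine halts, Lemma~\ref{lem:net} shows that every output is at least $aL/\kappa$. If it does not halt, some output is below $aL/(4\kappa)$. Comparing the outputs with a rational number between these two values gives a procedure that terminates exactly when the machine does not halt. This is impossible.

\emph{Part 2.} There are $18$ vectors in $\mathbb R^4$ that form nine orthogonal bases, with each vector lying in two of the bases \cite{cabello}. Join two vectors when they share a basis. An independent set then has at most $4$ vertices, while the rank-one projectors give $\alpha_0\ge18/4$. The independence number is multiplicative under lexicographic products, so the $t$-th power has $\alpha\le4^t$ and $\alpha_0\ge4.5^t$. Apply Lemma~\ref{lem:net}, taking first $t$, then $j$, and then $k$ large. \hfill\IEEEQED

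\end{document}
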